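# A Sharp Transitivity Threshold for Inference in Atomic Probabilistic Preference Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An atomic probabilistic preference logic network (PPLN) turns weighted pairwise preferences into a distribution over rankings. We determine how transitive the weights must be for approximate inference to be feasible. Call a network $\alpha$-transitive if the $\alpha$-th powers of its reciprocal weights satisfy the triangle inequality. We show that, unless NP = RP, the threshold is exactly $\alpha=1$. For $\alpha\ge1$, a recent spectral gap bound of Greaves and Zhu yields polynomial-time approximate sampling, an FPRAS for the probability of a world, and additive approximations for all queries. Our main result is the converse. For every $\alpha<1$, it is NP-hard to approximate the partition function within an exponential factor, or the probability of a single comparison within a small additive constant. This holds even if all weights are arbitrarily small and each item occurs in a bounded number of statements. Without any complexity assumption, the worst-case spectral gap of the adjacent-swap Markov chain changes from inverse polynomial to exponentially small at the same point.

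## 1 Introduction

Preferences gathered from users are usually both incomplete and uncertain. Lukasiewicz, Martinez, and Simari [14] introduced PPLNs to reason about such data. They proved that exact inference is #P-hard and gave algorithms for networks with a bounded number of statements. They left open how to sample rankings directly with a Markov chain. The underlying question is which preference information remains tractable when there is a lot of it.

Suppose that a commuter prefers the train to the bus with weight 3, and the bus to the car with weight 6. A coherent knowledge base should also support the train over the car, although confidence may be lost along the chain. A *transitivity law* limits this loss. The classical law of moderate transitivity asks for weight at least $\min(3,6)=3$. The more permissive *harmonic law* combines weights like conductances in series, and asks for $(1/3+1/6)^{-1}=2$. These are the cases $\alpha=\infty$ and $\alpha=1$ of

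$$w(a,c)^{-\alpha}\le w(a,b)^{-\alpha}+w(b,c)^{-\alpha}.$$

Under a few natural axioms, there are no other laws (Section 3). We classify this whole family for networks whose statements are single comparisons. Our contributions are as follows:

- We prove that approximate inference is NP-hard for every $\alpha<1$, even with arbitrarily small weights and boundedly many statements per item.
- We derive from a theorem of Greaves and Zhu [11] that approximate inference is feasible for every $\alpha\ge1$, with any number of soft and hard statements. The harmonic law is thus the weakest tractable law in the family, unless NP = RP.
- We prove that the adjacent-swap chain can have an exponentially small spectral gap for every $\alpha<1$.

Section 2 recalls PPLNs and the results that we use. Section 3 defines the laws and states the theorems, and Section 4 treats the tractable side. Section 5 builds a network with two separated phases, which Section 6 uses to encode independent sets. Sections 7 and 8 cover related work and open questions.

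## 2 Preliminaries on PPLNs

**Syntax.** Let $\mathcal H$ be a set of $n$ items. A *world* is a linear order of $\mathcal H$, and it satisfies $a\succ b$ if it places $a$ before $b$. A *query* is a Boolean combination of such atoms.

**Definition 1** An *atomic PPLN* $P$ is a set of statements $(a\succ b,\,w(a,b))$ with $w(a,b)\in(0,\infty]$, at most one for each unordered pair of distinct items. We put $w(a,b)=0$ if $P$ has no statement $a\succ b$.

For finite weights, the restriction to one positive statement per pair loses nothing, since all statements about a pair can be merged. Input weights are rational or $\infty$.

**Semantics.** The *penalty* $\mathit{pen}(\lambda)$ of a world $\lambda$ is the total weight of the statements that it violates. Then

$$\Pr(\lambda)=e^{-\mathit{pen}(\lambda)}/Z(P),\qquad Z(P)=\sum_\lambda e^{-\mathit{pen}(\lambda)}.$$

This is the distribution of [14], normalized so that infinite weights are hard constraints. The *margin* of a statement is $\mu(a,b)=\tanh(w(a,b)/2)$. It equals $\Pr(a\succ b)-\Pr(b\succ a)$ when the statement stands alone.

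**The Swap Chain.** One step of this chain picks two adjacent positions uniformly at random. If they hold the items $a$ and $b$, it puts $a$ first with probability $p_{ab}=1/(1+e^{w(b,a)-w(a,b)})$. For finite weights, the chain is reversible with stationary distribution $\Pr$.

**Known Results.** We use the following facts.

- **(F1)** For $n\ge3$ and finite weights, the swap chain has nonnegative eigenvalues and spectral gap at least $(1-2\sqrt{\chi}\cos(\pi/n))/(n-1)$. Here $\chi$ is the maximum of $p_{ab}p_{bc}p_{ca}+p_{ba}p_{cb}p_{ac}$ over distinct $a,b,c$ [11].
- **(F2)** A permutation $x$ of $\{1,\dots,m\}$ has at most $\sum_s|x(s)-s|$ inversions [7].
- **(F3)** Let $K$ be the supremum distance between the empirical and the true distribution function of $m$ independent uniform points in $[0,1]$. Then $K>z$ has probability at most $2e^{-2mz^2}$ [17].
- **(F4)** For every constant factor there is a $\Delta$ such that it is NP-hard to approximate, within that factor, the independence number $\iota(G)$ of graphs $G$ of maximum degree at most $\Delta$ [1].

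## 3 Transitivity Laws

**Definition 2** A *transitivity law* is a map $T\colon(0,\infty]^2\to(0,\infty]$. An atomic PPLN *obeys* $T$ if

$$w(a,c)\ge T(w(a,b),w(b,c))\quad\text{whenever } w(a,b),w(b,c)>0.$$

It is *$\alpha$-transitive* if it obeys $T_\alpha(p,q)=(p^{-\alpha}+q^{-\alpha})^{-1/\alpha}$, where $T_\infty=\min$. It is *$\alpha$-transitive in margins* if the same condition holds with $\mu$ in place of $w$.

Under any law, the statements form a strict partial order. Its linear extensions have penalty zero, so $Z(P)\ge1$. The laws $T_\alpha$ become stronger as $\alpha$ grows.

This family has an axiomatic description. Suppose that $T$ is symmetric, associative, and nondecreasing. Suppose also that it does not depend on the unit of weight, $T(tp,tq)=tT(p,q)$, and that a hard statement loses no confidence, $T(\infty,p)=p$. Bohnenblust's theorem [3], applied to the reciprocal weights, then says that $T=T_\alpha$ for some $\alpha\in(0,\infty]$.

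**Example 3** For the commuter, the laws $T_\infty$, $T_1$, and $T_{1/2}$ require *train* $\succ$ *car* to have weight at least $3$, $2$, and about $1.03$, respectively. A partial order of hard statements obeys every law. A Mallows model [16] conditioned on a partial order that agrees with its central ranking is $\infty$-transitive. ■

Choice theory usually imposes transitivity on margins. This is the weaker requirement.

**Lemma 1** *An $\alpha$-transitive PPLN is $\alpha$-transitive in margins.*

*Proof.* If $w(a,c)\ge\min(w(a,b),w(b,c))$, the same holds for the margins, and $T_\alpha\le\min$. Otherwise all three weights are finite. Put $t=\mu(a,c)/w(a,c)$. As $\tanh(w/2)/w$ is decreasing,

$$T_\alpha(\mu(a,b),\mu(b,c))\le t\,T_\alpha(w(a,b),w(b,c))\le\mu(a,c).\qquad\square$$

**Complexity Results.** The next two theorems locate the threshold.

**Theorem 2** *For atomic PPLNs that are $1$-transitive in margins, the following can be done in randomized time polynomial in the input size and $1/\epsilon$:*

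*(a) sampling a world within total variation distance $\epsilon$;*

*(b) approximating $Z(P)$, and hence the probability of any world, within a factor $1+\epsilon$;*

*(c) approximating the probability of any query within additive error $\epsilon$.*

Relative error is not available in (c) unless NP = RP. Even without statements, deciding whether a Boolean query has positive probability is NP-hard, by the encoding of 3SAT in [14].

**Theorem 3** *Let $0<\alpha<1$ and $w_0>0$. There are $\epsilon>0$, an integer $d$, and a finite set $\Omega\subset(0,w_0]$ of rationals with the following property. For $\alpha$-transitive atomic PPLNs with weights in $\Omega$ and at most $d$ statements per item:*

*(a) approximating $Z(P)$ within a factor $e^{\epsilon n}$ is NP-hard;*

*(b) approximating $\Pr(a\succ b)$ within additive error $\epsilon$ is NP-hard under Turing reductions;*

*(c) unless NP = RP, no polynomial-time algorithm samples a world within total variation distance $\epsilon/2$.*

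Together with Lemma 1, these give a dichotomy.

**Corollary 4** *Assume NP $\ne$ RP, and let $0<\alpha\le\infty$. Each task in Theorem 2 can be done in randomized polynomial time for all $\alpha$-transitive atomic PPLNs iff $\alpha\ge1$. The same holds for $\alpha$-transitivity in margins.*

Since $w_0$ is arbitrary, Theorem 3 also covers every law that is at most some $T_\alpha$ with $\alpha<1$ near the origin, whatever it demands of larger weights. For the swap chain, the threshold is unconditional.

**Theorem 5** *(a) For $\alpha\ge1$, the swap chain of every $\alpha$-transitive atomic PPLN with finite weights and $n\ge3$ has spectral gap at least $2/n^3$.*

*(b) For every $\alpha<1$, there are $c>0$ and arbitrarily large $\alpha$-transitive atomic PPLNs with finite weights whose swap chain has spectral gap at most $e^{-cn}$.*

## 4 Tractable Laws via Adjacent Swaps

This section is a short application of (F1).

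*Proof of Theorems 2 and 5(a).* Let $P$ be $1$-transitive in margins, with $n\ge3$ and, for now, finite weights. Name any three items $a,b,c$ in the order of a linear extension. Then

$$4(p_{ab}p_{bc}p_{ca}+p_{ba}p_{cb}p_{ac})=1+\mu(a,b)\mu(b,c)-\mu(a,c)\big(\mu(a,b)+\mu(b,c)\big)\le1 .$$

By (F1), the gap is at least $(1-\cos(\pi/n))/(n-1)\ge2/n^3$. With Lemma 1, this proves Theorem 5(a).

Start the chain at a linear extension, which has probability at least $1/n!$. After $t$ steps, the total variation distance from $\Pr$ is at most $\sqrt{n!}\,(1-2/n^3)^t$.

This bound extends to infinite weights. Capping all weights at $M$ preserves $1$-transitivity in margins, and both the transition matrix and $\Pr$ converge as $M\to\infty$. Computing each $p_{ab}$ to polynomially many bits adds negligible error. This proves (a), and (c) follows by averaging over samples.

For (b), we use self-reducibility [12]. Let $a_1,\dots,a_n$ be a linear extension, and let $P_i$ be the restriction of $P$ to $a_i,\dots,a_n$, which satisfies the same hypothesis. The ratio $Z(P_{i+1})/Z(P_i)$ is the probability under $P_i$ that $a_i$ comes first. It is at least $1/n$, because moving $a_i$ to the front never increases the penalty and is at most $n$-to-one. Sampling therefore estimates each ratio within a factor $1+O(\epsilon/n)$. The product of the ratios is $1/Z(P)$. □

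## 5 A Gadget with Two Phases

Throughout Sections 5 and 6, fix $\alpha\in[2/3,1)$ and put $\theta=1/\alpha-1\in(0,1/2]$. Smaller exponents give larger classes of networks, so this range suffices.

Along a chain of items, $\alpha$-transitivity lets weights decay with distance $r$ like $r^{-1-\theta}$. We show that slight disorder then costs more than the entropy it gains, while extensive disorder can be profitable.

**Definition 4** Let $m=BN$ with $B$ even. Divide the items $1,\dots,m$ into $B$ consecutive *blocks* of size $N$, and put $z_s=\lceil s/N\rceil/B$. The *gadget of strength $\beta$* has, whenever $z_s<z_t$, the statement $s\succ t$ with weight $\beta h(s,t)$, where

$$h(s,t)=(z_t-z_s)^{-1-\theta}/m .$$

The gadget is $\alpha$-transitive, because

$$(\beta h(s,t))^{-\alpha}=(m/\beta)^\alpha(z_t-z_s).\tag{1}$$

We always take first $B$ and then $N$ sufficiently large. We write $o(m)$ for a term bounded in absolute value by $\xi(B,N)\,m$, where $\lim_{B\to\infty}\limsup_{N\to\infty}\xi=0$. The function $\xi$ may depend on constants fixed before $B$, but never on a permutation or an input graph.

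Items in one block are interchangeable. It thus suffices to study the set $X$ of permutations $x$ that increase on each block, where $x(s)$ is the position of item $s$. An *inversion* is a pair $s<t$ with $x(s)>x(t)$, and its *gap* is $t-s$. For $x\in X$, define

$$E(x)=\sum_{\text{inversions}}h(s,t),\qquad F(x)=\sum_{\text{inversions}}\frac1{t-s},\qquad D(x)=\sum_s|x(s)-s|\le m^2 .$$

The penalty of $x$ is $\beta E(x)$. An inversion with gap $r$ has $0<z_t-z_s\le(r+N)/m$, and so

$$h(s,t)\ge m^\theta(r+N)^{-1-\theta}.\tag{2}$$

The quantity $F$ is the penalty at the critical exponent $\alpha=1$. It bounds the entropy.

**Lemma 6** $\sum_{x\in X}e^{-4F(x)}\le e^{o(m)}$.

*Proof.* We use the rational form of a classical symmetrization identity [15, Ch. III.1]. For distinct $t_1,\dots,t_m$ and any $\gamma$,

$$\sum_{\sigma\in S_m}\prod_{i<j}\frac{t_{\sigma(j)}-t_{\sigma(i)}+\gamma}{t_{\sigma(j)}-t_{\sigma(i)}}=m!.$$

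To verify it, multiply the left side by the Vandermonde product. The result is an alternating polynomial of at most the same degree, hence a multiple of that product. The top-degree terms give the factor $m!$.

Take $t_i=i$ and $\gamma=1-m^{-2}$. The term for $x=\sigma^{-1}$ is

$$\prod_{s<t}\Big(1+\frac\gamma{t-s}\Big)\cdot\prod_{\text{inversions}}\frac{t-s-\gamma}{t-s+\gamma}>0.$$

Since $1+\gamma/r\ge(1+1/r)^\gamma$, the first product is at least $(m!)^\gamma$. The second products therefore sum to at most $(m!)^{1/m^2}\le2$.

An inversion with gap $r\ge2$ contributes a factor of at least $(r-1)/(r+1)\ge e^{-4/r}$. One with gap $1$ contributes at least $1/(2m^2)$, and each $x\in X$ has fewer than $B$ of these. Hence $\sum_{x\in X}e^{-4F(x)}\le2(2m^2)^B=e^{o(m)}$. □

The next lemma shows that $E$ dominates $F$ near the identity.

**Lemma 7** *Let $x\in X$, $0<\rho<1$, and $B\ge\rho^{-2}$. Then:*

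*(a) $D/m\le24\,(D/m^2)^\theta E+2N$;*

*(b) $F\le3\rho^\theta E+D/(\rho m)+B^{-\theta/2}m$.*

*Proof.* (a) The numbers $M_j=|\{s\le j:x(s)>j\}|$ sum to $D/2$. Choose $j$ with $M:=M_j\ge D/(2m)$. If $M\le N$, we are done, so assume $M>N$.

Call $s$ *late* if $x(s)>j$, and *early* otherwise. Exactly $M$ items in $[1,j]$ are late, and exactly $M$ items in $(j,m]$ are early. For $i\in\mathbb Z$, let

$$I_i=(j+2M(i-1),\,j+2Mi]\cap[1,m],$$

and let $I_i$ contain $p_i$ late and $q_i$ early items. A late item of $I_i$ and an early item of $I_{i+1}$ form an inversion with gap below $4M$.

If $i\le-1$ and $p_i>0$, then $I_{i+1}$ consists of $2M$ items of $[1,j]$, so $q_{i+1}\ge M$. Likewise, if $i\ge1$ and $q_{i+1}>0$, then $p_i\ge M$. Thus

$$\sum_ip_iq_{i+1}\ge M(M-p_0)+p_0q_1+M(M-q_1)=M^2+(M-p_0)(M-q_1)\ge M^2 .$$

By (2),

$$E\ge M^2m^\theta(5M)^{-1-\theta}\ge\tfrac1{12}m^\theta M^{1-\theta}\ge\tfrac1{24}(D/m)(m^2/D)^\theta .$$

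(b) Put $\zeta=B^{-\theta/2}$. Every inversion crosses a block boundary, so at most $rB$ inversions have gap $r$. Gaps $r\le\zeta N$ thus contribute at most $\zeta m$ to $F$. By (F2), gaps $r>\rho m$ contribute at most $D/(\rho m)$.

For any other inversion, (2) gives

$$\frac1r\le\Big(1+\frac Nr\Big)\Big(\frac{r+N}m\Big)^\theta h(s,t).$$

If $r\ge N$, the coefficient of $h(s,t)$ is at most $2(2\rho)^\theta\le3\rho^\theta$. If $\zeta N<r<N$, it is at most $(2/\zeta)(2/B)^\theta\le3B^{-\theta/2}\le3\rho^\theta$. □

Define constants $\rho,\delta,C,\Lambda$, depending only on $\alpha$, by

$$12\rho^\theta=\tfrac1{32},\qquad 96\,\delta^\theta/\rho=\tfrac1{32},\qquad C=128/\rho,\qquad\Lambda=48(C+2)/\delta .$$

**Definition 5** A permutation $x\in X$ is *molten* if $D(x)>\delta m^2$ and $E(x)<Cm$. Otherwise it is *inert*.

The identity $\mathrm{id}$ is inert and has weight $1$. For $\beta\ge1/8$, all inert permutations together weigh little more than this. The total molten weight, in contrast, can be adjusted through $\beta$.

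**Theorem 8** *For large $B$ and $N$:*

*(a) $\sum_{x\text{ inert}}e^{-E(x)/16}\le e^{o(m)}$;*

*(b) every molten $x$ has $4F(x)\le Cm$;*

*(c) $\sum_{x\text{ molten}}e^{-E(x)/8}\ge e^{m/3}$ and $\sum_{x\text{ molten}}e^{-\Lambda E(x)}\le e^{-m}$.*

*Proof.* Lemma 7(b) gives

$$4F\le E/32+4D/(\rho m)+o(m).\tag{3}$$

(a) If $D\le\delta m^2$, Lemma 7(a) gives $4D/(\rho m)\le E/32+o(m)$. If $E\ge Cm$, then $4D/(\rho m)\le4m/\rho\le E/32$. So every inert $x$ has $4F\le E/16+o(m)$, and Lemma 6 applies.

(b) By (3), $4F\le Cm/32+Cm/32+o(m)\le Cm$.

(c) At least $2^m/(m+1)$ permutations increase on both halves of $\{1,\dots,m\}$, and they all lie in $X$. Their inversions join blocks in different halves. At most $i$ such pairs of blocks are at distance $i/B$, so

$$E\le\sum_{i=1}^B i\cdot N^2(i/B)^{-1-\theta}/m\le m/(1-\theta)\le2m .$$

These permutations contribute at least $2^me^{-m/4}/(m+1)\ge e^{0.4m}$ to $\sum e^{-E/8}$. Subtracting the inert contribution, bounded in (a), proves the first inequality.

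By (b) and Lemma 6, there are at most $e^{(C+1)m}$ molten permutations. By Lemma 7(a), each has $E\ge(\delta m-2N)/24\ge\delta m/48$. Hence $\Lambda E\ge(C+2)m$, which proves the second inequality. □

*Proof of Theorem 5(b).* Take the gadget of strength $1/8$. Sorting each block within the positions that it occupies maps worlds to $X$. This map preserves penalties and has fibres of equal size. One swap changes the value of $D$ at the image by at most $2$.

By Theorem 8, the set $\{x\in X:D\le\delta m^2\}$ has weight between $1$ and $e^{o(m)}$, and its complement has weight at least $e^{m/3}$. The chain can leave this set only from permutations with $\delta m^2-2<D\le\delta m^2$. These are inert, and they have $E\ge\delta m/48$ by Lemma 7(a). By Theorem 8(a), their total weight is at most $e^{-\delta m/768+o(m)}$.

The spectral gap is at most twice the conductance, and hence at most $2e^{-\delta m/768+o(m)}$. Now fix a large $B$ and let $N$ grow. □

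## 6 Hardness via Independent Sets

We place a gadget at each vertex of a graph and tune it so that melting is slightly profitable. We then make adjacent molten gadgets repel each other. There are two obstacles: we know little about the shape of a molten permutation, and the links between gadgets must also be $\alpha$-transitive.

**The Interaction.** Put $g=\delta/16$. By (F4), fix $\Delta\ge2$ such that approximating $\iota(G)$ within a factor $4/g$ is NP-hard for maximum degree at most $\Delta$. Let $G$ be such a graph, with vertex set $V$ of size $k$.

Put $J=2\Delta(C+2)/g$. Choose an odd Lipschitz function $\varphi\colon\mathbb R\to\mathbb R$ with

$$0\le\varphi(z)\le\frac1{Jz}\ \ (z>0),\qquad\varphi(z)=0\ \ (z\ge\delta/2),\qquad\int_0^\infty\varphi=\frac34 .$$

Such a function exists because $\int dz/z$ diverges at $0$. Let $L\ge1$ bound both $|\varphi|$ and its Lipschitz constant, and put $\psi(r)=\varphi(r/m)/m$. For large $m$, we have $\frac12\le\sum_{r\ge1}\psi(r)\le1$.

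Writing $[\cdot]$ for an indicator, define for $x,y\in X$

$$S(x,y)=\sum_{s<t}\psi(t-s)\big([x(s)>y(t)]+[y(s)>x(t)]\big),$$

$$\ell(x)=S(x,\mathrm{id}),\qquad R(x,y)=\ell(x)+\ell(y)-S(x,y).$$

Then $S$ is symmetric, $S(\mathrm{id},\mathrm{id})=0$, and $0\le\ell\le2m$. Replacing $x$ by $\mathrm{id}$ changes at most $2D(x)$ of the indicators in $S(x,y)$. So Lemma 7(a) gives

$$|S(x,y)-S(\mathrm{id},y)|\le2LD(x)/m\le48LE(x)+o(m).\tag{4}$$

The term $R$ is the repulsion. The next lemma holds for all molten permutations, which removes the first obstacle.

**Lemma 9** *Let $U\subseteq V$, and let $x_v$ be molten for each $v\in U$. Then*

$$\sum_{\text{edges }uv\text{ within }U}R(x_u,x_v)\ge gm|U|-m\,\iota(G).$$

*Proof.* Give a pair $s<t$ with gap $r$ the *mass* $\psi(r)$. The total mass is at most $m$. Call the pair

- *shifted* by $x$ if $x(s)>t$ or $x(t)<s$;
- *irregular* for $x$ if it is an inversion of $x$, or if $|x(s)-s|$ or $|x(t)-t|$ lies in $(r/2,r]$.

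*Step 1: a molten $x$ shifts mass at least $2gm$.* Since $D(x)>\delta m^2$, at least $\delta m/2$ items are displaced by at least $\delta m/2$. At least $\delta m/4$ of them move in the same direction. If $x(s)-s\ge\delta m/2$, then $(s,s+r)$ is a shifted pair for every $r$ with $\psi(r)>0$. The other direction is symmetric. The shifted mass is thus at least $\delta m/8=2gm$.

*Step 2: a molten $x$ has irregular mass at most $(C+2)m/J$.* We have $\psi(r)\le1/(Jr)$, so the inversions have mass at most $F(x)/J\le Cm/J$. A displacement of $i\ge1$ makes only pairs with gaps $r\in[i,2i)$ irregular, and these gaps have $\sum\psi(r)\le1/J$. Each item can be a left or a right endpoint, which adds at most $2m/J$.

*Step 3: one pair.* Let $\sigma_{x,y}=[x(s)>y(t)]+[y(s)>x(t)]$. The pair contributes its mass times $q=\sigma_{x,\mathrm{id}}+\sigma_{y,\mathrm{id}}-\sigma_{x,y}$ to $R(x,y)$. We claim that

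$$q\ge[\text{shifted by both }x\text{ and }y]-2\,[\text{irregular for }x\text{ or }y].\tag{5}$$

The pair is shifted by $x$ iff $\sigma_{x,\mathrm{id}}\ge1$. For an irregular pair, (5) therefore follows from $\sigma_{x,y}\le2$.

Suppose that the pair is irregular for neither permutation. Then $\sigma_{x,y}\le1$, since otherwise $x(s)>y(t)>y(s)>x(t)>x(s)$. This proves (5) if at least one of $x,y$ shifts the pair.

If neither does, we show that $\sigma_{x,y}=0$. If, say, $x(s)>y(t)$, then $s\le y(t)<x(s)\le t$. The numbers $x(s)-s$ and $t-y(t)$ are both at most $r$, and their sum exceeds $r$. One of them lies in $(r/2,r]$, a contradiction.

*Step 4: summation.* Let $U_{st}$ be the set of $v\in U$ such that $x_v$ shifts $(s,t)$. It spans at least $|U_{st}|-\iota(G)$ edges, since deleting one endpoint of each edge leaves an independent set. Summing (5) over pairs and edges gives

$$\begin{aligned}\sum R(x_u,x_v)&\ge\sum_{s<t}\psi(t-s)\big(|U_{st}|-\iota(G)\big)-2\Delta|U|\frac{(C+2)m}J\\&\ge2gm|U|-m\,\iota(G)-gm|U|.\qquad\square\end{aligned}$$

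**Tuning.** Put $\Delta'=\Delta^{\Delta+1}$. For $\kappa\in(0,1)$, let

$$\tau=\frac{\kappa^{1+\alpha}}{4L\Lambda},\qquad\eta=\frac{g\tau}{8(\Delta+1)} .$$

Fix $\kappa$ so small that

$$48L\Delta\tau\le\tfrac1{16}\qquad\text{and}\qquad4\kappa^2\Delta'^2\le\eta .\tag{6}$$

The second condition can be met because $1+\alpha<2$. The integers $B$ and $N$ are chosen after $\kappa$. None of these constants depends on $G$.

For each $i\in\{0,\dots,\Delta\}$, choose $\beta_i\in[1/8,\Lambda]$ such that

$$\sum_{x\text{ molten}}\exp\big(-\beta_iE(x)+i\tau\ell(x)\big)=e^{g\tau m}.\tag{7}$$

This is possible by continuity. By Theorem 8(c), the left side is at least $e^{m/3}\ge e^{g\tau m}$ at strength $1/8$, and at most $e^{-m+2\Delta\tau m}\le1$ at strength $\Lambda$.

Consider now the idealized partition function

$$Y=\sum_{(x_v)\in X^V}\exp\Big(-\sum_v\beta_{\deg v}E(x_v)+\tau\sum_{\text{edges }uv}S(x_u,x_v)\Big).$$

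**Lemma 10** $\;g\tau m\,\iota(G)\le\ln Y\le\tau m\,\iota(G)+k\cdot o(m)$.

*Proof.* For the lower bound, keep the terms in which $x_v$ is molten on a fixed maximum independent set and equals $\mathrm{id}$ elsewhere. By (7), they sum to $e^{g\tau m\iota(G)}$.

For the upper bound, fix the set $U$ of vertices whose permutations are molten. In the sum over edges, replace each inert $x_v$ by $\mathrm{id}$. By (4) and (6), and then by Lemma 9,

$$\tau\sum_{uv}S(x_u,x_v)\le\sum_{v\notin U}\Big(\frac{E(x_v)}{16}+o(m)\Big)+\tau\sum_{v\in U}\deg(v)\,\ell(x_v)-g\tau m|U|+\tau m\,\iota(G).$$

The sum over $(x_v)$ now factorizes. Each $v\notin U$ contributes at most $e^{o(m)}$, by Theorem 8(a) and $\beta_{\deg v}\ge1/8$. Each $v\in U$ contributes $e^{g\tau m}$ by (7), and these factors cancel the term $-g\tau m|U|$. Finally, there are $2^k=e^{k\cdot o(m)}$ choices of $U$. □

**The Network.** Color $G$ properly with $\Delta+1$ colors, and orient each edge toward the larger color. Let $A$ be the set of arcs and $A^+$ its transitive closure. Directed paths have at most $\Delta$ arcs, so each vertex occurs in at most $\Delta'$ pairs of $A^+$.

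**Definition 6** The PPLN $P_G$ has the $n=km$ items $v_s$, for $v\in V$ and $1\le s\le m$. The items of $v$ form a gadget of strength $\beta_{\deg v}$. For $(u,v)\in A^+$ and all $s,t$,

$$w(u_s,v_t)=\begin{cases}\big(\kappa-\tau\varphi(z_t-z_s)\big)/m&\text{if }(u,v)\in A,\\ \kappa/m&\text{otherwise.}\end{cases}$$

The constant term $\kappa/m$ removes the second obstacle. The next two lemmas show that it is large enough to restore transitivity, while its effect on $\ln Z$ is known up to second order in $\kappa$.

**Lemma 11** *$P_G$ is $\alpha$-transitive.*

*Proof.* Since $\tau L\le\kappa/4$, all weights between gadgets lie in $[3\kappa/(4m),5\kappa/(4m)]$. Let $w(a,b),w(b,c)>0$. If $a,b,c$ lie in one gadget, the required inequality follows from (1).

If they lie in three different gadgets, then $w(a,c)>0$ because $A^+$ is transitive. The three weights are within a factor $5/3$ of each other. Hence

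$$w(a,c)^{-\alpha}\le2\min\big(w(a,b)^{-\alpha},w(b,c)^{-\alpha}\big)\le w(a,b)^{-\alpha}+w(b,c)^{-\alpha}.$$

As $A^+$ is acyclic, in the remaining cases $b$ shares a gadget with exactly one of $a$ and $c$. Write $w(u_s,v_t)^{-\alpha}=m^\alpha f(z_t-z_s)$, where $f$ is constant or $f=(\kappa-\tau\varphi)^{-\alpha}$. The Lipschitz constant of $f$ is at most

$$\alpha(\kappa/2)^{-1-\alpha}\tau L\le1/\Lambda\le\beta_i^{-\alpha}\quad\text{for all }i.$$

If $a=u_{s'}$, $b=u_s$, and $c=v_t$, then (1) gives

$$w(a,c)^{-\alpha}-w(b,c)^{-\alpha}\le(m/\beta_{\deg u})^\alpha(z_s-z_{s'})=w(a,b)^{-\alpha}.$$

The case in which $b$ and $c$ share a gadget is symmetric. □

Put $\Psi=\sum_{s<t}\psi(t-s)$ and

$$c_G=\ln\frac{(km)!}{(m!)^k}+kB\ln N!-\frac{\kappa(m-1)}2|A^+|-\tau\Psi|A| .$$

**Lemma 12** $\;|\ln Z(P_G)-c_G-\ln Y|\le k\,(\eta m+o(m))$.

*Proof.* The weights depend only on blocks. So $Z(P_G)$ is $(N!)^{kB}$ times the sum over the worlds in which every block appears in increasing order. Such a world consists of a tuple $(x_v)\in X^V$ and a word containing each letter $v\in V$ exactly $m$ times. Item $v_s$ occupies the $x_v(s)$-th occurrence of $v$.

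There are $(km)!/(m!)^k$ words. We generate a uniform one by drawing $m$ independent uniform points in $[0,1]$ for each $v$ and sorting all points. Let $K_v$ be the distance in (F3) for the points of $v$. The variables $K_v$ are independent, and the $i$-th smallest point of $v$ lies within $K_v$ of $i/m$.

It follows that $[v_t\text{ precedes }u_s]$ equals $[x_v(t)<x_u(s)]$ unless $|x_u(s)-x_v(t)|\le m(K_u+K_v)$. At most $2m^2(K_u+K_v)+m$ pairs $(s,t)$ are exceptional, and each has weight at most $2\kappa/m$. Replacing the first indicator by the second, for all $(u,v)\in A^+$, thus changes the penalty by at most

$$W+\kappa\Delta'k,\qquad\text{where } W=4\kappa\Delta'm\sum_vK_v .$$

Next, replace $\varphi(z_t-z_s)/m$ by $\psi(t-s)$. Since $|z_t-z_s-(t-s)/m|\le1/B$, this changes the penalty by at most $\tau Lm/B=o(m)$ per arc of $A$.

We evaluate what remains. For $x,y\in X$, we have $\sum_{s,t}[y(t)<x(s)]=m(m-1)/2$. Since $\psi$ is odd,

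$$\sum_{s,t}\psi(t-s)[y(t)<x(s)]=S(x,y)-\Psi+\sum_{s<t}\psi(t-s)[y(s)=x(t)],$$

and the last sum lies in $[0,L]$. Up to an error of at most $W+k\cdot o(m)$, the penalty therefore equals

$$\sum_v\beta_{\deg v}E(x_v)-\tau\sum_{(u,v)\in A}S(x_u,x_v)+\frac{\kappa(m-1)}2|A^+|+\tau\Psi|A| .$$

It remains to average $e^{\pm W}$ over the random points. By (F3), $\mathbb E\,e^{mK_v^2}\le1+\int_1^\infty2y^{-2}\,dy=3$. Also $4\kappa\Delta'K_v\le K_v^2+4\kappa^2\Delta'^2$. By (6), we get $\mathbb E\,e^W\le(3e^{\eta m})^k$. Jensen's inequality gives $\mathbb E\,e^{-W}\ge1/\mathbb E\,e^W$, and the claim follows. □

*Proof of Theorem 3.* Let $\alpha_0<1$ be the exponent in the theorem. Carry out the construction with some $\alpha\in[2/3,1)$ larger than $\alpha_0$. Fix $B$ and $N$ so large that the $o(m)$ terms in Lemmas 10 and 12 total at most $\eta m$.

The weights of $P_G$ are at most $\max(\Lambda B^{1+\theta},2)/m$, which is below $w_0$ for large $N$. They belong to a finite set that does not depend on $G$. Each item occurs in at most $d=(\Delta'+1)m$ statements.

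For finite arguments, $T_\alpha>T_{\alpha_0}$. By Lemma 11, the inequalities that define $\alpha_0$-transitivity thus hold strictly, and they involve only finitely many triples of values. We can therefore replace the weights by fixed rationals in $(0,w_0]$, so close that $\alpha_0$-transitivity is preserved and $\ln Z$ changes by at most $\eta n/2$. The resulting network $P$ is computable from $G$ in polynomial time. So is $c_G$, within error $\eta n/2$.

(a) Suppose that we know $\ln Z(P)$ within $\eta n$, and subtract the computed value of $c_G$. As $\iota(G)\ge k/(\Delta+1)$, all errors together are at most

$$4\eta km=\frac{g\tau km}{2(\Delta+1)}\le\frac g2\,\tau m\,\iota(G).$$

By Lemmas 10 and 12, division by $\tau m$ gives a number between $\frac g2\iota(G)$ and $\frac32\iota(G)$. This determines $\iota(G)$ within a factor $3/g$, which is NP-hard by the choice of $\Delta$.

(b) Let $tP$ be $P$ with all weights multiplied by $t\in(0,1]$. It is again $\alpha_0$-transitive. Differentiating $\ln Z(tP)$ gives

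$$\ln Z(P)=\ln n!-\int_0^1H(t)\,dt,\qquad H(t)=\sum_{a,b}w(a,b)\Pr\nolimits_{tP}(b\succ a).$$

The function $H$ takes values in $[0,dw_0n]$. It is nonincreasing because $\ln Z(tP)$ is convex in $t$.

Fix an integer $q\ge3dw_0/\eta$. Approximate the probabilities in $H(j/q)$, for $j=1,\dots,q$, within additive error $1/q$. The resulting Riemann sum gives $\ln Z(P)$ within $2dw_0n/q<\eta n$, so (a) applies. The networks $(j/q)P$ draw their weights from one finite set $\Omega$. Take $\epsilon=\min(\eta,1/q)$.

(c) Such a sampler would estimate the probabilities in (b) within $\epsilon$ with high probability. Then NP $\subseteq$ BPP, which implies NP = RP. □

## 7 Related Work

PPLNs are due to Lukasiewicz, Martinez, and Simari [14], whose algorithms take time exponential in the number of statements. With only hard atomic statements, the partition function counts linear extensions. That problem is #P-complete [5], but the swap chain mixes rapidly [13, 6]. With finite weights, atomic PPLNs are the Babington Smith models of ranking theory; see [16]. The statistical consequences of strong, moderate, and weak transitivity are studied in [18].

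The closest work concerns Markov chains on biased permutations. Bhakta, Miracle, Randall, and Streib [2] showed that the swap chain can mix slowly even when all preferences agree with one ranking. Gheissari, Lee, and Vigoda [9] proved rapid mixing when every pair is biased toward one ranking by at least a fixed amount. They asked which more general conditions suffice.

Greaves and Zhu [11] proved (F1) and used it to settle Fill's spectral gap conjecture. Our positive results rest on their bound. We add only its reading as a transitivity law, the passage to hard constraints, and a standard reduction from counting to sampling. Their bound leaves open whether the condition $\chi\le1/4$ marks a real obstruction or a limit of the method. Theorems 3 and 5(b) show that, among the laws $T_\alpha$, it marks a real one. The obstruction applies to the swap chain unconditionally, and to all algorithms unless NP = RP.

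Using coexisting phases as the states of a gadget is an established technique. Sly [19] used it for the hard-core model, and Goldberg and Jerrum [10] used a gadget tuned to a first-order transition for the Potts model. The competition between entropy and power-law interactions on a line is familiar from long-range Ising chains [8]. A phase transition in a different generalization of the Mallows model appears in [4]. The identity in Lemma 6 is classical, and Lemma 7(a) is a one-sided discrete form of the fractional isoperimetric inequality. To our knowledge, the transitive gadget, the repulsion argument, and the resulting threshold are new.

## 8 Summary and Outlook

We have shown that the harmonic law is the exact boundary of approximate inference among the laws $T_\alpha$, assuming NP $\ne$ RP. If confidence decays along chains no faster than conductance in series, atomic PPLNs with any number of statements can be approximately sampled and queried in polynomial time. Every smaller exponent admits NP-hard instances, even with very weak statements.

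Several questions remain. The size of our gadget grows very quickly as $\alpha\to1$, and we have not determined how fast $\alpha$ may approach $1$ with $n$ before inference becomes easy. We do not know whether a single rare comparison can be approximated with relative error under the harmonic law. Finally, it would be useful to find a corresponding law for statements with Boolean connectives.

## References

[1] N. Alon, U. Feige, A. Wigderson, and D. Zuckerman, 'Derandomized graph products', *Comput. Complexity*, **5**, 60–75, (1995).

[2] P. Bhakta, S. Miracle, D. Randall, and A.P. Streib, 'Mixing times of self-organizing lists and biased permutations', arXiv:1204.3239, (2012).

[3] F. Bohnenblust, 'An axiomatic characterization of $L_p$-spaces', *Duke Math. J.*, **6**, 627–640, (1940).

[4] J. Borga, S. Das, S. Mukherjee, and P. Winkler, 'Large deviation principle for random permutations', arXiv:2206.04660, (2022).

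[5] G. Brightwell and P. Winkler, 'Counting linear extensions is #P-complete', in *Proc. of STOC*, pp. 175–181, (1991).

[6] R. Bubley and M. Dyer, 'Faster random generation of linear extensions', *Discrete Math.*, **201**, 81–88, (1999).

[7] P. Diaconis and R.L. Graham, 'Spearman's footrule as a measure of disarray', *J. Roy. Statist. Soc. B*, **39**, 262–268, (1977).

[8] F.J. Dyson, 'Existence of a phase-transition in a one-dimensional Ising ferromagnet', *Comm. Math. Phys.*, **12**, 91–107, (1969).

[9] R. Gheissari, H. Lee, and E. Vigoda, 'Mixing of general biased adjacent transposition chains', arXiv:2511.02725, (2025).

[10] L.A. Goldberg and M. Jerrum, 'Approximating the partition function of the ferromagnetic Potts model', *J. ACM*, **59**(5), (2012).

[11] G. Greaves and H. Zhu, 'Spectral gap of biased adjacent-transposition chains', arXiv:2603.26303, (2026).

[12] M. Jerrum, L. Valiant, and V. Vazirani, 'Random generation of combinatorial structures from a uniform distribution', *Theor. Comput. Sci.*, **43**, 169–188, (1986).

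[13] A. Karzanov and L. Khachiyan, 'On the conductance of order Markov chains', *Order*, **8**, 7–15, (1991).

[14] T. Lukasiewicz, M.V. Martinez, and G.I. Simari, 'Probabilistic preference logic networks', in *Proc. of ECAI*, pp. 561–566, (2014).

[15] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd edn., Oxford University Press, 1995.

[16] C.L. Mallows, 'Non-null ranking models. I', *Biometrika*, **44**, 114–130, (1957).

[17] P. Massart, 'The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality', *Ann. Probab.*, **18**, 1269–1283, (1990).

[18] N.B. Shah, S. Balakrishnan, A. Guntuboyina, and M.J. Wainwright, 'Stochastically transitive models for pairwise comparisons: Statistical and computational issues', arXiv:1510.05610, (2015).

[19] A. Sly, 'Computational transition at the uniqueness threshold', in *Proc. of FOCS*, pp. 287–296, (2010).
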